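# Score distributions and global incentive constraints in agency models with several tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the first order approach, an information system is at least as cheap as another one if its score distributions are larger in the convex order. We study what this criterion, imposed at every action, implies under the original incentive constraint. Every continuous field of centered, nondegenerate distributions is shown to be the field of score distributions of an almost uninformative system which is continuously differentiable in $L^1$. A system lies below such a field in the convex order if and only if it is a limit of systems having exactly that field. We then determine which systems are *reliable*, i.e., at least as cheap as every system which the criterion places below them. For problems with two available actions, one task, and smooth densities with nondegenerate scores, reliability is the monotone likelihood ratio property. For $n\ge2$ tasks, consider smooth systems whose scores have full rank and whose distributions separate at the boundary of the action set. These are reliable for two available actions if and only if their densities solve an equation $T(x)\cdot p_a(x)^G\xi(a)=0$, with a constant matrix $G$ of order $n+2$ and a rank condition on $\xi$. Exponential and mixture families solve such equations. If all smooth convex disutility functions are admitted, then among twice continuously differentiable systems whose scores charge no hyperplane, exactly the mixture families are reliable.

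**Key words:** Convex order of distributions, first order approach, information systems, monotone likelihood ratio, multi-task agency, projective flatness

## 1. Introduction

The subject of this paper is the following cost minimization problem. Let $A\subset\mathbb R^n$ be open and convex. An *information system* $P$ is a family $(P_a)_{a\in A}$ of probability distributions on a measurable space $(M,\mathscr B)$, with positive densities $p_a$ w.r.t. a sigma-finite measure $\Lambda$, such that $a\to p_a$ is continuously differentiable as a map into $L^1(\Lambda)$. Let $\Phi:[0,\infty)\to[0,\infty]$ be a Young's function, i.e., convex, lower semicontinuous, zero at zero, and not identically $0$ or $\infty$ on $(0,\infty)$. Let $\alpha\in\mathbb R$, $V:A\to\mathbb R\cup\{\infty\}$, and $a^0\in A$ with $V(a^0)<\infty$. The problem is to

$$\text{minimize}\quad \mathrm E_{a^0}(\Phi\circ f)\tag{1.1a}$$

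over all bounded measurable $f\ge0$ which satisfy

$$\mathrm E_{a^0}(f)\ge\alpha,\tag{1.1b}$$

$$\mathrm E_a(f)-V(a)\le \mathrm E_{a^0}(f)-V(a^0)\quad\text{for all }a\in A.\tag{1.1c}$$

Its infimum is denoted by $\phi^*(P)$.

In the agency model of Grossman & Hart (1983), $a$ lists the agent's hidden efforts in $n$ tasks, and $V(a)$ is their disutility. The action $a$ is *available* if $V(a)<\infty$. After the signal $x\in M$ the agent receives utility $f(x)$, which costs the principal $\Phi(f(x))$. The *first order approach* replaces the incentive constraint (1.1c) by $\mathrm E_{a^0}(fS_{a^0})=\nabla V(a^0)$, where $S_a=\nabla p_a/p_a$ is the score function. Write $Q_a=S_a(P_a)$ for the score distribution, and mark the objects belonging to a second system by a tilde. Kim (1995), for $n=1$, and Budde & Gaffke (1999), for all $n$, showed that $P$ is at least as cheap as $\tilde P$ in the relaxed problems if

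$$\tilde Q_a\le_{\rm cx}Q_a\quad\text{for all }a\in A.\tag{1.2}$$

Budde & Gaffke (1999), Theorem 5.1, also derived (1.2) from Blackwell sufficiency. Their conclusions for multi-task models are conditional on the validity of the first order approach.

Without that approach Kim's criterion can fail (Larmande (2013)). Exact criteria for (1.1a)–(1.1c) have been given by Chen (2025) and Xia (2025). They involve the joint distribution of the likelihood ratios of all actions, and do not say what can be inferred from the scores. A link between scores and finite deviations is known for one task. If both systems have monotone likelihood ratios (MLR), then (1.2) is equivalent to Blackwell sufficiency on every pair of actions (Jewitt (2007); cf. Lehmann (1988) and Torgersen (1991)). We are not aware of a counterpart for several tasks.

We call $P$ *reliable* for a class of disutility functions if (1.2) implies $\phi^*(P)\le\phi^*(\tilde P)$, for every system $\tilde P$, every $V$ in the class, and all $a^0,\alpha,\Phi$. Our aim is to find the global content of (1.2), and the reliable systems.

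Section 2 collects some tools. In Section 3 we show that continuous nondegenerate score distributions can be prescribed freely at all actions simultaneously. Moreover, for such $Q_a$, (1.2) holds if and only if $\tilde P$ is a limit of systems whose score distributions are exactly $Q_a$. This yields a converse to the theorem of Budde & Gaffke on Blackwell sufficiency. In Section 4 we show, for nondegenerate scores, that reliability for two available actions is a shortest path property in $L^1$. For one task and smooth densities it is equivalent to MLR.

Section 5 contains the main result, which identifies what takes the place of MLR for $n\ge2$. A smooth system with scores of full rank can be reliable for two available actions only if it belongs to an explicit class, which we call *projective*. The converse holds if the distributions separate at the boundary of $A$, and it holds for nearby actions if the scores are locally bounded. In particular, MLR in each of several independently monitored tasks is not enough. In Section 6 we show that no nondegenerate system is reliable for three available actions. Under a differentiability and a continuity assumption, reliability for all smooth convex $V$, monotone or not, holds exactly when $P_a$ is affine in $a$.

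## 2. Preliminaries: Score fields and the convex order

For integrable random vectors, or their distributions, $X\le_{\rm cx}Y$ means $\mathrm E\varphi(X)\le\mathrm E\varphi(Y)$ for all convex $\varphi$. In that case, by Strassen (1965), the space carrying $X$ can be enlarged to carry a copy of $Y$ whose conditional expectation given the original space is $X$. We write $W_1$ for the Wasserstein distance of order one, and $\|\cdot\|$ for the $L^1$-norm.

A *field* $Q$ is a $W_1$-continuous family $(Q_a)_{a\in A}$ of centered distributions on $\mathbb R^n$. It is *nondegenerate* if no $Q_a$ is concentrated on a hyperplane. By $Z_a$ we denote a random vector with distribution $Q_a$. The score distributions of a system form a field, since $\int p_a\varphi(\nabla p_a/p_a)\,d\Lambda$ is continuous in $a$ for Lipschitz $\varphi$, by generalized dominated convergence. A system is called nondegenerate if its score field is.

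**Lemma 2.1.** *Let $Q$ be a nondegenerate field.*

(a) *If $X\le_{\rm cx}\theta Z_a$ and $Y\le_{\rm cx}\delta Z_a$ with $\theta,\delta>0$, then $X+Y\le_{\rm cx}(\theta+\delta)Z_a$, whatever the joint distribution of $X$ and $Y$.*

(b) *For compact $K\subset A$ there is a $\rho>0$ such that every centered $Y$ with $|Y|\le\rho\delta$ satisfies $Y\le_{\rm cx}\delta Z_a$ for all $a\in K$.*

*Proof.* For (a), note that $(X+Y)/(\theta+\delta)$ is a convex combination of $X/\theta$ and $Y/\delta$.

For (b), let $\delta=1$. Let $k_a(z)$ be $z/(1+|z|)$ minus its $Q_a$-mean. The matrix $C_a=\mathrm E(Z_ak_a(Z_a)^t)$ is positive definite and continuous in $a$. For small $\rho$, all $|y|\le\rho$ and all $a\in K$, the measure $(1+k_a(z)\cdot C_a^{-1}y)\,Q_a(dz)$ is therefore a probability distribution with mean $y$. Its average over $y=Y$ is $Q_a$. Apply Jensen's inequality. □

A *test* is a measurable function with values in $[0,1]$. The following facts are standard.

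**Lemma 2.2.** (a) *Let $Y$ and $\tilde Y$ be statistics with $\tilde Y(\tilde P_{a^0})\le_{\rm cx}Y(P_{a^0})$. For every bounded $\tilde f\ge0$ there is a bounded $f\ge0$ such that, under $a^0$,*

$$\mathrm E(f)=\tilde{\mathrm E}(\tilde f),\qquad \mathrm E(fY)=\tilde{\mathrm E}(\tilde f\tilde Y),\qquad \mathrm E(\Phi\circ f)\le\tilde{\mathrm E}(\Phi\circ\tilde f).$$

(b) *Fix $a^0$ and $V$, and let $\phi^*(P)\le\phi^*(\tilde P)$ for all $\alpha,\Phi$. If a test $\tilde f$ satisfies (1.1c) under $\tilde P$, then some test $f$ with $\mathrm E_{a^0}(f)=\tilde{\mathrm E}_{a^0}(\tilde f)$ satisfies (1.1c) under $P$.*

*Proof.* (a) Adjoin to $\tilde x$ a copy $Z$ of $Y$ with $\mathrm E(Z\mid\tilde x)=\tilde Y$, and put $f(x)=\mathrm E(\tilde f\mid Z=Y(x))$.

(b) Take $\alpha=\tilde{\mathrm E}_{a^0}(\tilde f)$, and $\Phi(u)=u$ for $u\le1$, $\Phi(u)=\infty$ otherwise. Then $\phi^*(P)=\alpha$, and the infimum is attained by weak* compactness of the set of tests. □

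By part (a), systems with the same score field have the same costs in all first order problems.

## 3. A realization result

An *$\varepsilon$-extension* of $P$ is a system on a product $M\times\Omega$ with densities $p_a(x)r_a(x,\omega)$ w.r.t. $\Lambda\otimes\Pi$. Here $\Pi$ is a probability distribution, $\int r_a(x,\cdot)\,d\Pi=1$, and $|\log r_a|\le\varepsilon$. An extension is Blackwell sufficient for $P$.

A system is *elementary* if $a\to\log p_a$ is continuously differentiable as a map into the bounded measurable functions with the supremum norm. Every system with finitely many signals is elementary. Two systems are *$\varepsilon$-close on $K$* if each is carried by a Markov kernel to within $\varepsilon$ of the other, in total variation norm and for all $a\in K$. This is closeness in Le Cam's distance.

**Theorem 3.1.** *Let $Q$ be a nondegenerate field.*

(a) *Let $\tilde P$ be elementary, with $\tilde S_a\le_{\rm cx}\theta Z_a$ for all $a$ and some $\theta\in(0,1)$. Then for every $\varepsilon>0$ there is an $\varepsilon$-extension of $\tilde P$ whose score distribution equals $Q_a$ at every $a\in A$.*

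(b) *An arbitrary system $\tilde P$ satisfies (1.2) if and only if, for every compact $K\subset A$ and every $\varepsilon>0$, it is $\varepsilon$-close on $K$ to a system with score field $Q$.*

Lê (2005) showed that the second and third moments of the scores can be prescribed on a compact manifold. A field not depending on $a$ is realized by a log-concave location family, whose density need not be positive (Cordero-Erausquin & Klartag (2015)). Our proof follows the iteration scheme of Nash (1954) for $C^1$ isometric embeddings. Its building block is the familiar pyramid construction for scalar gradient Young measures (for these measures see Kinderlehrer & Pedregal (1991)).

**Lemma 3.2.** *Let $\nu$ be a centered distribution on $\mathbb R^n$ with finite support, and let $\varepsilon>0$. There is a random smooth function $w$ on $\mathbb R^n$, uniformly bounded together with its first two derivatives, with the following property. For every $y$, $\mathrm Ew(y)=0$, and the distribution of $\nabla w(y)$ is $\le_{\rm cx}\nu$ and within $\varepsilon$ of $\nu$ in $W_1$.*

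*Proof.* The distribution $\nu$ is a finite mixture of centered distributions with affinely independent supports, and the component can be drawn at random. So let the support $s_0,\dots,s_k$ be affinely independent. For $k=0$ take $w=0$. Otherwise identify the span of the support with $\mathbb R^k$; the function $w$ will be constant in the orthogonal directions.

As $0$ is interior to the simplex, $\min_js_j\cdot y\le-c|y|$ for some $c>0$. Hence

$$u(y)=\max_{z\in\mathbb Z^k}\ \min_j\ s_j\cdot(y-z)$$

is periodic and piecewise affine, with gradient in $\{s_0,\dots,s_k\}$ almost everywhere. For $\omega$ uniform on $[0,1)^k$ the vector $\nabla u(y+\omega)$ is centered, so its distribution is $\nu$. Let $w$ be a fine mollification of $u(\cdot+\omega)$, minus its mean. The convex order relation follows from Jensen's inequality. □

**Lemma 3.3.** *Let $Q$ be a nondegenerate field, and let $P$ be elementary with $S_a\le_{\rm cx}\theta Z_a$ on $A$, where $\theta\in(0,1)$. For compact $K\subset A$ and $\varepsilon>0$ there are $\theta'\in(0,1)$ and an elementary $\varepsilon$-extension $P'$ of $P$ such that $S'_a\le_{\rm cx}\theta'Z_a$ on $A$ and $W_1(Q'_a,Q_a)\le9\varepsilon$ on $K$.*

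*Proof.* Let $K'\subset A$ be a compact neighborhood of $K$. Take $\rho$ from Lemma 2.1 for $K'$, and put $m=\max_{a\in K'}\mathrm E|Z_a|$. Increasing $\theta$, we may assume $(1-\theta)m\le\varepsilon$. Put $\delta=(1-\theta)/3$ and $\eta=\min\{\varepsilon,\rho\delta/3\}$.

*Step 1: Local increments.* Fix $b\in K$. Couple $x\sim P_b$ and $Z\sim Q_b$ so that $\mathrm E(\theta Z\mid x)=S_b(x)$. Choose a finite valued statistic $i=i(x)$ such that $S_b$ varies by at most $\eta$ on each of its level sets. Choose a finite valued $j=j(Z)$ with $\mathrm E|Z-\mathrm E(Z\mid i,j)|\le\varepsilon$. Values of probability zero are ignored. Put

$$s_i=\mathrm E(S_b\mid i),\qquad z_{ij}=\theta\,\mathrm E(Z\mid i,j).$$

Then $\mathrm E|Z-z_{ij}|\le2\varepsilon$, and the conditional distribution $\nu_{b,i}$ of $z_{ij}-s_i$ given $i$ is centered.

Now draw $x\sim P_a$, draw $j$ given $i(x)$ with the same conditional probabilities as before, and put

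$$Y_a=S_a(x)+z_{ij}-s_i .$$

As $a\to b$, the distribution of $(i,j)$ converges and $W_1(Q_a,Q_b)\to0$. By gluing couplings we can therefore adjoin $Z_a$ in such a way that $z^a_{ij}=\theta\,\mathrm E(Z_a\mid i,j)\to z_{ij}$ and $\limsup\mathrm E|Z_a-z_{ij}|\le2\varepsilon$. For $a$ near $b$ we have $|S_a-s_i|\le2\eta$, and $Y_a-z^a_{ij}$ is centered and bounded by $3\eta$. Since $z^a_{ij}\le_{\rm cx}\theta Z_a$, Lemma 2.1 gives

$$Y_a\le_{\rm cx}(\theta+\delta)Z_a,\qquad \mathrm E|Y_a-Z_a|\le5\varepsilon\tag{3.1}$$

for all $a$ in an open neighborhood $O_b\subset K'$ of $b$.

*Step 2: Patching.* Cover $K$ by finitely many $O_b$. Choose $h>0$ such that every closed cube of side $h$ meeting $K$ lies in one of them. Let $\chi$ be smooth with values in $[0,1]$ and compact support in $(0,1)^n$, and equal to one on a set of measure at least $1-\varepsilon/m$.

The additional signal $\omega\sim\Pi$ consists of a vector $\tau$, uniform on $[0,1)^n$, and of independent random functions $w_{b,i}$ given by Lemma 3.2 for the $\nu_{b,i}$. For each cube $C=h(k+\tau+[0,1]^n)$, $k\in\mathbb Z^n$, which meets $K$, let $b(C)$ be the first $b$ with $C\subset O_b$. Write $\chi_C(a)=\chi(a/h-k-\tau)$. Write $w_C=w_{b(C),i(x)}$, using the statistic $i$ which belongs to $b(C)$. Define

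$$r_a=1+\psi_a,\qquad \psi_a=\sigma\sum_C\chi_C(a)\,w_C(a/\sigma).$$

For small $\sigma>0$ this gives an elementary $\varepsilon$-extension $P'$. Its scores are unchanged outside $K'$.

For $a\in K'$ consider, under $P_a\otimes\Pi$, the vector

$$Y=S_a(x)+\sum_C\chi_C(a)\,(\nabla w_C)(a/\sigma).$$

At most one term of the sum is nonzero, and given $\tau$ and $x$ this term is $\le_{\rm cx}\nu_{b(C),i}$. Hence $Y\le_{\rm cx}(\theta+\delta)Z_a$ by (3.1), even conditionally on $\tau$.

If $a\in K$, then with probability at least $1-\varepsilon/m$ some $\chi_C(a)$ equals one. For such $\tau$ the conditional distribution of $Y$ is within $6\varepsilon$ of $Q_a$, and for the other $\tau$ it is within $2m$. So the distribution of $Y$ is within $8\varepsilon$ of $Q_a$.

*Step 3: The error terms.* Uniformly for $a\in K'$, the vector $Y$ is bounded independently of $\sigma$, the new score is $S'_a=Y+O(\sigma)$, and $\kappa=\sup|\psi|=O(\sigma)$. This gives the bound $9\varepsilon$ for small $\sigma$.

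Put $Y'=(1-\kappa)Y/(1+\psi_a)$. For convex $\varphi$,

$$(1+\psi_a)\varphi(Y')\le(1-\kappa)\varphi(Y)+(\kappa+\psi_a)\varphi(0).$$

Integrate w.r.t. $P_a\otimes\Pi$ and use $\varphi(0)\le\mathrm E\varphi(Y)$. It follows that $Y'\le_{\rm cx}(\theta+\delta)Z_a$ under $P'_a$. The difference $S'_a-Y'$ is centered under $P_a'$ and is $O(\sigma)$. For small $\sigma$, Lemma 2.1 yields the assertion with $\theta'=\theta+2\delta$. □

*Proof of Theorem 3.1.* (a) Exhaust $A$ by compact sets $K_k$, each interior to the next. Starting from $P^0=\tilde P$, let $P^k$ be the $2^{-k}\varepsilon$-extension of $P^{k-1}$ given by Lemma 3.3 for $K_k$. On the infinite product space the densities $p^k_a$ converge to densities $p_a$, with $|\log(p_a/p_a^k)|\le2^{-k}\varepsilon$.

Under $P_a$ the scores $S_a^k$ form a martingale. They are uniformly integrable, locally uniformly in $a$, since $S_a^k\le_{\rm cx}Z_a$. For $\varphi(s)=(1+|s|^2)^{1/2}$ and $l>k$,

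$$\mathrm E_a\big[\varphi(S^l_a)-\varphi(S^k_a)-\nabla\varphi(S_a^k)\cdot(S_a^l-S_a^k)\big]=\mathrm E_a\varphi(S^l_a)-\mathrm E_a\varphi(S^k_a)\le W_1(Q_a^k,Q_a).$$

The right hand side tends to zero locally uniformly, and $\varphi$ is uniformly convex on bounded sets. Hence $\mathrm E_a|S_a^l-S_a^k|\to0$ locally uniformly. Thus $\nabla p_a^k=S_a^kp_a^k$ converges in $L^1$, locally uniformly in $a$. So $P$ is an information system with score $\lim_kS_a^k$, and this score has distribution $Q_a$.

(b) Assume (1.2). The set $\{\tilde p_a:a\in K\}$ is compact in $L^1$. Hence some finite partition $M_1,\dots,M_k$ of $\tilde M$ into non-null sets gives a system which is $\varepsilon$-close to $\tilde P$ on $K$. Its score $\bar S_a$ is a conditional expectation of $\tilde S_a$, so $\bar S_a\le_{\rm cx}Z_a$.

Replace its probabilities by $\hat p_a(i)=(1-\varepsilon)\tilde P_a(M_i)+\varepsilon/k$. The score becomes $\lambda_i\bar S_a(i)$, where

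$$\lambda_i=\frac{(1-\varepsilon)\tilde P_a(M_i)}{\hat p_a(i)}\le\theta:=\frac{1-\varepsilon}{1-\varepsilon+\varepsilon/k}<1 .$$

With $c=(1-\varepsilon)/\theta\le1$ we obtain, for convex $\varphi$,

$$\sum_i\hat p_a(i)\,\varphi(\lambda_i\bar S_a(i))\le c\,\mathrm E\varphi(\theta\bar S_a)+(1-c)\varphi(0)\le\mathrm E\varphi(\theta Z_a).$$

Now (a) gives a system with score field $Q$ which is $O(\varepsilon)$-close to $\tilde P$ on $K$.

For the converse, fix $b\in A$. It suffices to consider $\varphi(s)=\max_{j\le k}(w_j+v_j\cdot s)$. Partition $\tilde M$ into sets $M_j$ on which $j$ attains the maximum for $s=\tilde S_b$, and put $g_j(a)=\tilde P_a(M_j)$. Near $b$ the $g_j$ are uniform limits of functions $g_j'(a)=\mathrm E'_a(f_j)$, where $P'$ has score field $Q$ and the $f_j$ are tests with sum one. These satisfy

$$\sum_j\big(w_jg_j'(a)+v_j\cdot\nabla g'_j(a)\big)\le\int\varphi\,dQ_a .$$

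The inequality passes to the $g_j$ in the sense of distributions, and then holds pointwise by continuity. At $a=b$ its left hand side is $\int\varphi\,d\tilde Q_b$. □

*Remark.* Apply (a) to the system with a single signal. If $V(b)<V(a^0)$ for some $b$, then (1.1c) gives $V(a^0)-V(b)\le2\varepsilon\,\mathrm E_{a^0}(f)$, whence

$$\phi^*(P)\ge\Phi\big((V(a^0)-V(b))/(2\varepsilon)\big)\to\infty\qquad(\varepsilon\to0).$$

So nondegenerate score distributions at all actions imply no finite upper bound on the true cost. A positive result needs a condition on the system itself.

## 4. Reliability for two actions and shortest paths

We say that $P$ is *reliable at the pair* $\{a,b\}$ if it is reliable for the functions $V$ which are finite only at $a$ and $b$. The inequality $\phi^*(P)\le\phi^*(\tilde P)$ holds in all these problems if and only if

$$\|t\tilde p_a-\tilde p_b\|\le\|tp_a-p_b\|\quad\text{for all }t>0,\tag{4.1}$$

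which is the condition of Blackwell (1953) for sufficiency on $\{a,b\}$. Indeed, (4.1) is the convex order of the likelihood ratios, so Lemma 2.2(a) gives one direction. For the other, apply Lemma 2.2(b) with $a^0=a$ and $V(c)=\tilde{\mathrm E}_c(\tilde f)$ for $c=a,b$, and use

$$\|tp_a-p_b\|=1-t+2\max_{f\text{ a test}}\big(t\mathrm E_a(f)-\mathrm E_b(f)\big).$$

For nondegenerate $P$,

$$N_a(w,v)=\mathrm E_a|w+v\cdot S_a|$$

is a norm on $\mathbb R\times\mathbb R^n$ which depends continuously on $a$. Denote its dual norm by $N_a^*$. The relation $\tilde N_a\le N_a$ is the convex order of all one-dimensional projections of the scores, so it follows from (1.2). A $C^1$ function $g$ on $A$ is called *short* if $N_a^*(g(a),\nabla g(a))<1$ for all $a$. This implies $|g|<1$.

**Lemma 4.1.** *If $g$ is short, then the binary system $\tilde P_a(\{\pm1\})=(1\pm g(a))/2$ satisfies (1.2).*

*Proof.* Fix $a$. By the Hahn–Banach theorem there is an $h$ with $|h|\le1$, $\mathrm E_a(h)=g(a)$ and $\mathrm E_a(hS_a)=\nabla g(a)$. Draw $y=\pm1$ with conditional mean $h(x)$. Then $y\sim\tilde P_a$ and $\mathrm E(S_a\mid y)=\tilde S_a(y)$. □

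Assign to $(t,a)\in(0,\infty)\times A$ the function $tp_a$. A piecewise $C^1$ path $(t(\tau),\gamma(\tau))$ then has $L^1$-length $\int N_\gamma(\dot t,t\dot\gamma)\,d\tau$. Let $d$ be the infimum of the lengths of paths between two points. This metric depends only on the score field. It is homogeneous in the first coordinate, and

$$d\big((t,a),(t',b)\big)\ge\|tp_a-t'p_b\|\ge|t-t'|.$$

**Theorem 4.2.** *For a nondegenerate system $P$ and $a\ne b$, the following are equivalent.*

(i) *(4.1) holds for every $\tilde P$ with $\tilde N_c\le N_c$ for all $c\in A$.*

(ii) *$P$ is reliable at $\{a,b\}$.*

(iii) *(4.1) holds for every $\tilde P$ with the same score field as $P$.*

(iv) *For every $t>0$ in the support of the distribution of $L=p_b/p_a$ under $P_a$,*

$$d\big((t,a),(1,b)\big)=\|tp_a-p_b\|.\tag{4.2}$$

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii). Denote the left and right hand sides of (4.2) by $\delta(t)$ and $D(t)=\mathrm E_a|t-L|$.

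Assume (iv), and let $\tilde P$ be as in (i). No path is longer under $\tilde P$ than under $P$, so $\tilde D\le\delta=D$ on the support. Also $\tilde D(0)=D(0)$. On each interval complementary to the support $D$ is affine, with slope one if the interval is unbounded. Since $\tilde D$ is convex and 1-Lipschitz, (i) follows.

Now let (iv) fail at $t_0$. The function $D$ is not affine on any neighborhood of $t_0$. Hence its chord over a sufficiently small interval around $t_0$ extends to an affine function $t\to tg_a-g_b$ with $|g_a|\le1$ and

$$tg_a-g_b\le\delta(t)\quad\text{for all }t>0,\qquad t_0g_a-g_b>D(t_0).$$

Inside the interval the first inequality holds by continuity of $\delta$, and outside the interval the line lies below $D$. As in the extension formula of McShane (1934), put

$$F(z)=\sup_{t>0}\big[tg_a-d(z,(t,a))\big].$$

This function is finite, 1-Lipschitz for $d$, and homogeneous. So $F(t,c)=tg(c)$, where $g$ is locally Lipschitz and $N_c^*(g,\nabla g)\le1$ almost everywhere. Moreover $g(a)\ge g_a$ and $g(b)\le g_b$.

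Take a locally finite smooth partition of unity $(\chi_k)_{k\ge1}$ with compact supports, and let $\eta>0$. Choose mollifications $g_k$ of $g$ such that, on the support of $\chi_k$,

$$N^*_c(g_k,\nabla g_k)\le1+\eta,\qquad |g_k-g|\,\big(1+N_c^*(0,\nabla\chi_k)\big)\le2^{-k}\eta .$$

Then $\tilde g=(1+3\eta)^{-1}\sum_k\chi_kg_k$ is smooth and short. For small $\eta$ its binary system satisfies

$$\tilde D(t_0)\ge t_0\tilde g(a)-\tilde g(b)>D(t_0).$$

By Lemma 4.1 and Theorem 3.1(b), some system with the score field of $P$ also violates (4.1) at $t_0$. So (iii) fails. □

The proof shows that a failure of reliability is always exhibited by a smooth binary system. Note also that (4.2) holds if its two points are joined by a $C^1$ path along which $t(\tau)p_{\gamma(\tau)}(x)$ is monotone for every $x$.

**Corollary 4.3.** *Let $n=1$ and let $P$ be nondegenerate. Let $M$ be a topological space whose nonempty open sets have positive measure, and let $p_a(x)$ and $\partial_ap_a(x)$ be continuous. Then $P$ is reliable at all pairs if and only if it has MLR, in the sense that $p_a(x')/p_a(x)$ is monotone in $a$ for any two signals $x,x'$.*

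*Proof.* Let $a<b$. The values of $L$ form a dense subset of its support. Under MLR, the path $c\to(p_b(x)/p_c(x),c)$, $a\le c\le b$, gives (4.2) for $t=L(x)$, and hence on the support.

Conversely, let $a<c<b$ and $t=L(x)$. Paths from $(t,a)$ to $(1,b)$ meet $(0,\infty)\times\{c\}$. By (4.2) and compactness, some $t'p_c$ gives equality in the triangle inequality between $tp_a$ and $p_b$. It then lies between them pointwise. The three functions agree at $x$, so $p_c(x')/p_c(x)$ lies between $p_a(x')/p_a(x)$ and $p_b(x')/p_b(x)$. □

The sufficiency of MLR is in substance the known result quoted in Section 1.

## 5. Reliable systems for several tasks

Write $\ell(a,x)=\log p_a(x)$. We call $P$ *regular* if the following conditions hold:

- $M$ is a connected smooth manifold whose nonempty open sets have positive measure;
- $\ell$ is $C^\infty$ on $A\times M$;
- $x\to S_a(x)$ has rank $n$ everywhere.

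The last condition says that the system provides as many independent signals as there are tasks. It implies that $P$ is nondegenerate, and that $\Sigma_a=S_a(M)$ is open and connected.

We call $P$ *separating* if, for each $a$, $\|p_c-p_a\|\to2$ as $c$ leaves the compact subsets of $A$. Every location family on $A=\mathbb R^n$ is separating. We call $P$ *locally reliable* if every action has a neighborhood within which $P$ is reliable at all pairs.

A regular system is called *projective* if

$$T(x)\cdot p_a(x)^G\,\xi(a)=0\quad\text{for all }a\in A,\ x\in M.\tag{5.1}$$

Here $G$ is a real matrix of order $n+2$, $p^G=e^{(\log p)G}$, and $T(x)\in\mathbb R^{n+2}\setminus\{0\}$. The map $\xi:A\to\mathbb R^{n+2}$ is smooth, and $\xi,G\xi,\partial_1\xi,\dots,\partial_n\xi$ are linearly independent at every $a$.

*Examples.* An exponential family $\ell=\vartheta(a)\cdot k(x)-\kappa(a)$ is obtained from $\xi=(1,\vartheta,\kappa)$, $T=(0,k,-1)$ and $G(y_0,\dots,y_{n+1})=(0,\dots,0,y_0)$.

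The families $p_a(x)^\beta=\vartheta(a)\cdot k(x)$, with $\beta\neq0$ and $\vartheta,k\in\mathbb R^{n+1}$, are the $\alpha$-families of Amari & Nagaoka (2000); for $\beta=1$ they are mixture families. They are obtained from $\xi=(\vartheta,1)$, $T=(k,-1)$ and $G=\mathrm{diag}(0,\dots,0,\beta)$.

Other matrices give further families. For instance, $G=\mathrm{diag}(0,0,1,1)$ yields the densities proportional to $(1+a_1x_1)/(1+a_2x_2)$, with $a,x\in(-1,1)^2$.

**Theorem 5.1.** *Let $n\ge2$ and let $P$ be regular.*

(a) *If $P$ is locally reliable, then it is projective.*

(b) *If $P$ is separating, then it is reliable at all pairs if and only if it is projective.*

(c) *If $\sup_x|S_a(x)|$ is locally bounded in $a$, then $P$ is locally reliable if and only if it is projective.*

The idea of (a) is that reliability forces a cubic differential equation on the log-likelihood functions. The flatness of integrable systems of this type is classical (cf. Hachtroudi (1937), Chern (1975)), and we include the short derivation from Weyl's theorem. We need two lemmas.

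**Lemma 5.2.** *Let $n\ge2$, and let $H(s)$ be a symmetric bilinear form on $\mathbb R^n$ depending smoothly on $s$ in a connected open subset of $\mathbb R^n$. Suppose that its directional derivatives w.r.t. $s$ satisfy*

$$\partial_\eta^2H(s)(v,v)=0\quad\text{whenever }\eta\cdot v=0.\tag{5.2}$$

*Then*

$$H(s)(v,v)=B_0(v)+s\cdot\big[B_1(v)+(s\cdot v)B_2(v)+(s\cdot v)^2B_3\big],\tag{5.3}$$

*where $B_0$ and $B_1$ are homogeneous quadratic in $v$, $B_2$ is linear, and $B_3$ is constant. These are determined by $H$.*

*Proof.* Fix $s$ and $k\ge2$, and consider the polynomial $J_k(\eta,v)=\partial_\eta^kH(s)(v,v)$. Differentiating (5.2) w.r.t. $s$ shows that $J_k$ and its $\eta$-derivatives up to order $k-2$ vanish where $\eta\cdot v=0$. For $n\ge2$ the form $\eta\cdot v$ is irreducible and indefinite, so it divides every polynomial vanishing on its real zeros. By induction, $(\eta\cdot v)^{k-1}$ divides $J_k$.

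Since $J_4$ has degree two in $v$, it vanishes. Thus $H$ is a polynomial of degree at most three, and (5.2) extends to all $s\in\mathbb R^n$. Taylor expansion at $s=0$, with the divisibility of $J_2$ and $J_3$, gives (5.3). □

**Lemma 5.3.** *Let $P$ be projective. Let $(r,y,\gamma):[0,1]\to(0,\infty)\times\mathbb R\times A$ be a smooth path such that $\zeta(\tau)=r(\tau)e^{y(\tau)G}\xi(\gamma(\tau))$ is affine in $\tau$. Then $\ell(\gamma(\tau),x)-y(\tau)$ is monotone for every $x$. Hence (4.2) holds for $a=\gamma(0)$, $b=\gamma(1)$ and $t=e^{y(1)-y(0)}$.*

*Proof.* By (5.1) and its derivatives, $T(x)$ is orthogonal to the $n+1$ independent vectors $e^{\ell G}\xi$ and $e^{\ell G}(\partial_i\xi+\partial_i\ell\,G\xi)$. Therefore

$$T(x)\cdot e^{\ell(a,x)G}G\xi(a)\ne0,\tag{5.4}$$

and $T$ may be taken continuous near any given signal.

Put $g(\tau)=\ell(\gamma(\tau),x)-y(\tau)$ and $F(\tau,u)=T(x)\cdot e^{uG}\zeta(\tau)$. Along the graph of $g$ we have $F=0$ and, by (5.4), $\partial_uF\ne0$. If $g'(\tau_0)=0$, then $\partial_\tau F(\tau_0,g(\tau_0))=0$. As $F$ is affine in $\tau$, the function $F(\cdot,g(\tau_0))$ then vanishes identically. By uniqueness in the implicit function theorem, the set where $g=g(\tau_0)$ is open and closed. So $g$ is constant or strictly monotone. □

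*Proof of Theorem 5.1.* (a) *Step 1: Likelihood ratios have flat level sets.* Fix $a$, and let $b\ne a$ be close to $a$. Let $t$ be a value of $L=p_b/p_a$, so that (4.2) holds. Paths from $(t,a)$ to $(1,b)$ cross every small Euclidean sphere around $(t,a)$. By compactness, each such sphere contains a point $(t',c)$ giving equality in the triangle inequality in $L^1$. By continuity in $x$,

$$(t'p_c-tp_a)(p_b-tp_a)\ge0\quad\text{on }M.$$

Divide by the radius and let it tend to zero along a subsequence. We obtain $(w,v)\ne0$ with

$$\big(w+v\cdot S_a(x)\big)\big(L(x)-t\big)\ge0\quad\text{for all }x\in M.\tag{5.5}$$

Suppose $S_a(x)=S_a(x')$ and $L(x)<L(x')$. As $M$ is connected, $L$ takes a value $t$ strictly in between. Since $S_a$ is an open map, (5.5) makes $w+v\cdot s$ vanish on a neighborhood of $S_a(x)$, which is impossible. Hence $\log L=F_b\circ S_a$ for a function $F_b$ on $\Sigma_a$. Local sections of $S_a$ show that $F_b(s)$ is smooth in $(b,s)$.

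Let $\nabla F_b(s)\ne0$. Then $F_b-F_b(s)$ changes sign at all nearby points of its zero set. By (5.5) these points lie in a hyperplane. Thus $\partial_\eta^2F_b(s)=0$ for all $\eta\perp\nabla F_b(s)$.

Let $H_a(s)$ be the Hessian of $b\to F_b(s)$ at $b=a$, so that

$$\nabla_a^2\ell(a,x)=H_a(S_a(x)).\tag{5.6}$$

The expansion $F_{a+\tau v}(s)=\tau\,v\cdot s+\frac12\tau^2H_a(s)(v,v)+O(\tau^3)$ may be differentiated w.r.t. $s$. Given $v\ne0$ and $\eta\perp v$, choose $\eta_\tau\to\eta$ orthogonal to $\nabla F_{a+\tau v}(s)$. Letting $\tau\to0$ in $\tau^{-2}\partial^2_{\eta_\tau}F_{a+\tau v}(s)=0$ shows that $H_a$ satisfies (5.2). So it has the form (5.3). Its coefficients are smooth in $a$, since the local sections can be chosen smooth in $(a,s)$.

*Step 2: A connection.* On $A\times\mathbb R$, with points $(a,u)$ and tangent vectors $X=(v,w)$, define a torsion-free affine connection by the Christoffel form

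$$\Gamma(X,X)=\big(B_1(v)-wB_2(v)+w^2B_3,\ B_0(v)\big).$$

It is invariant under translations of $u$. Let $h_x(a,u)=u+\ell(a,x)$ and $s=S_a(x)$. The kernel of $dh_x$ is given by $w=-s\cdot v$. On this kernel the covariant Hessian $H_a(s)(v,v)-dh_x(\Gamma(X,X))$ vanishes, by (5.3). Hence the level sets of every $h_x$ are totally geodesic hypersurfaces.

*Step 3: Its curvature.* The curvature tensor $R(X,Y)Z$ therefore preserves the hyperplane $w=-s\cdot v$, for all $s\in\Sigma_a$. This is a polynomial identity in $s$. So it holds for all $s$, and by continuity for all hyperplanes. In particular, $R(X,Y)Y$ lies in the span of $X$ and $Y$.

For $Y\ne0$ the map $X\to R(X,Y)Y$ thus acts on $\mathbb R^{n+1}/\mathbb RY$ as a scalar $\kappa(Y)$. Taking traces shows that $\kappa$ is a quadratic form. It follows that $R(X,Y)Y=\kappa(Y)X-\beta(X,Y)Y$, with $\beta$ bilinear and $\beta(Y,Y)=\kappa(Y)$. With $\varrho(X,Y)=\frac13(2\beta(X,Y)+\beta(Y,X))$ we get

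$$R(X,Y)Z=\varrho(Y,Z)X-\varrho(X,Z)Y-\big(\varrho(X,Y)-\varrho(Y,X)\big)Z.\tag{5.7}$$

Indeed, the difference of the two sides vanishes for $Z=Y$, so it is alternating in all three arguments. It also satisfies the first Bianchi identity, so it is zero.

*Step 4: The developing map.* By the theorem of Weyl (1921), a torsion-free connection in dimension at least three with curvature of the form (5.7) is projectively flat. That is, there are local coordinates in which its geodesics are straight lines.

Let $\mathbb S$ be the sphere of rays in $\mathbb R^{n+2}$. Since $A\times\mathbb R$ is simply connected, these coordinates continue to a local diffeomorphism $\Xi:A\times\mathbb R\to\mathbb S$ taking geodesics into great circles. Any two such maps differ by a unique matrix of determinant $\pm1$ (cf. Thurston (1997), Section 3.4).

By translation invariance, $\Xi(a,u-y)=U(y)\Xi(a,u)$ for a continuous one-parameter group of matrices $U(y)=e^{yG}$. Let $\xi(a)$ be the unit vector on the ray $\Xi(a,0)$. As $\Xi$ is a local diffeomorphism, $\xi,G\xi,\partial_1\xi,\dots,\partial_n\xi$ are independent. The connected totally geodesic hypersurface $u=-\ell(a,x)$ is mapped into one great hypersphere. Taking its normal vector as $T(x)$ gives (5.1).

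(b) By (a), only sufficiency remains. Fix $a$ and a signal $x_0$, and put $\zeta(c)=p_c(x_0)^G\xi(c)$. Then $\zeta/|\zeta|$ is a local diffeomorphism from $A$ into the unit sphere of $T(x_0)^\perp$. Pull the spherical metric back to $A$. A great circle arc shorter than $\pi$ is the radial projection of a segment. So by Lemma 5.3 all ratios $p_c(x)/p_c(x_0)$ are monotone along geodesics shorter than $\pi$. By continuity the same holds for length $\pi$.

In fact no geodesic $\gamma$ from $a$ has length $\pi$. Otherwise, at its end point $b$, the vector $\zeta(b)$ is a multiple of $\zeta(a)$. For $x$ near $x_0$, both $\ell(a,x)-\ell(a,x_0)$ and $\ell(b,x)-\ell(b,x_0)$ are then small zeros of $y\to T(x)\cdot e^{yG}\zeta(a)$. They coincide by (5.4). By monotonicity, $p_c(x)/p_c(x_0)$ is constant along $\gamma$. So $\dot\gamma(0)\cdot S_a(x)$ is constant near $x_0$, contrary to the rank condition.

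Let $O$ be the set of end points of geodesics from $a$. It contains $a$, and it is open, since there are no conjugate points before length $\pi$. To see that it is closed, let $b_k\in O$ tend to $b\in A$, and put $t_k=p_a(x_0)/p_{b_k}(x_0)$. For $c$ on a geodesic from $a$ to $b_k$, some multiple $tp_c$ lies pointwise between $p_a$ and $t_kp_{b_k}$. Then $t\le1+t_k$, so

$$\int\min\{p_c,p_a\}\,d\Lambda\ge\frac1{1+t_k}\int\min\{p_a,t_kp_{b_k}\}\,d\Lambda .$$

The right hand side has a positive limit. As $P$ is separating, the geodesics stay in a compact subset of $A$, and a subsequence converges to a geodesic ending at $b$.

Hence $O=A$, and (4.2) holds for every $b$ with $t=p_b(x_0)/p_a(x_0)$. As $x_0$ varies, these values are dense in the support of $L$. Theorem 4.2 applies.

(c) Again only sufficiency remains. Fix $a^*\in A$. The map $(r,y,c)\to re^{yG}\xi(c)$ takes some neighborhood of $(1,0,a^*)$ diffeomorphically onto a ball. Since the scores are locally bounded, this neighborhood contains $(1,0,a)$ and $(1,\ell(b,x_0)-\ell(a,x_0),b)$ for all $a,b$ near $a^*$ and all $x_0$. Apply Lemma 5.3 to the preimage of the segment joining their images, and then Theorem 4.2. □

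**Corollary 5.4.** *Let $n\ge2$.*

(a) *A regular exponential family, with $\vartheta$ a diffeomorphism of $A$ onto a convex set, is reliable at all pairs.*

(b) *Let $A=I^n$, and let the tasks be monitored by independent copies of one regular one-task system on the interval $I$. The resulting system is reliable at all pairs if and only if the one-task system is a one-parameter exponential family.*

(c) *Let $A=M=\mathbb R^n$ and $p_a(x)=e^{-\psi(x-a)}$, where $\psi$ is smooth and rotation invariant with positive definite Hessian. The system is reliable at all pairs if and only if the noise is normal.*

*Proof.* In (a) the map $(r,y,c)\to re^{yG}\xi(c)=r(1,\vartheta(c),\kappa(c)+y)$ is a diffeomorphism onto a convex set. So Lemma 5.3 applies to any two points. This also proves sufficiency in (b) and (c).

For necessity in (b), the matrix $H_a$ in (5.6) is diagonal, with entries of the form $h(a_i,s_i)$. Use (5.2) with $v=e_1+e_2$ and $\eta=e_1-e_2$, at $a_1=a_2$ and $s_1=s_2$. This gives $\partial_s^2h=0$. So the one-task log-likelihoods solve one linear equation $\ell''=c_0(a)+c_1(a)\ell'$. Its solutions have the form $\vartheta(a)k(x)-\kappa(a)+k_0(x)$.

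In (c) write $\psi(z)=\psi_0(|z|)$, and use (5.2) with $v=e_2$ and $\eta=e_1$ along the first axis. There $H_a(s)(e_2,e_2)=-\psi_0'(r)/r$, where $r=|x-a|$. This function is affine and even in $s_1$, hence constant. □

*Remark.* Two tasks observed with independent standard logistic errors have MLR in each task. But $h(a,s)=-(1-s^2)/2$ is not affine in $s$. So there is a system with exactly the same score distributions at all actions which is strictly cheaper in some problem with two available actions.

On the positive side, $N_a(w,v)=\lim_{\tau\downarrow0}\tau^{-1}\|(1+\tau w)p_{a+\tau v}-p_a\|$. Hence, if a nondegenerate $P$ is reliable at all pairs and $\tilde P$ is arbitrary, then (4.1) for all pairs is *equivalent* to $\tilde N_a\le N_a$ for all $a$. This extends the one-task equivalence quoted in Section 1.

## 6. Reliability for more than two actions

**Theorem 6.1.** *Let $n\ge1$.*

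(a) *No nondegenerate system is reliable for all $V$ with three available actions.*

(b) *Let $a\to p_a$ be twice continuously differentiable in $L^1$, and let no $Q_a$ give positive mass to a hyperplane. Then $P$ is reliable for all convex $C^1$ functions $V:A\to\mathbb R$ if and only if $a\to P_a$ is affine.*

*Proof.* (a) Fix $a^0$ and a unit vector $e$. Let $\chi$ be smooth with support in the open unit ball and $\chi(0)=1$. For a small $\kappa>0$ and all small $\tau>0$, the function $g(c)=\kappa\tau\chi((c-a^0)/\tau)$ is short. Let $V(a^0)=\kappa\tau/2$ and $V(a^0\pm\tau e)=0$, with no other action available. In the binary system of $g$, the indicator of $+1$ satisfies (1.1c). If $P$ were reliable, Lemma 2.2(b) would give a test satisfying (1.1c) under $P$. Adding its two constraints yields the contradiction

$$\kappa\tau\le\|2p_{a^0}-p_{a^0+\tau e}-p_{a^0-\tau e}\|=o(\tau).$$

(b) Let $P$ be affine. A feasible $\tilde f$ satisfies the first order condition. Lemma 2.2(a), with $Y=S_{a^0}$, gives an $f$ of no larger cost satisfying (1.1b) and the first order condition. Since $\mathrm E_a(f)-V(a)$ is concave, $f$ is feasible.

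Now let $P$ be reliable. Lemmas 4.1 and 2.2(b), with $V=\bar g/2$ and $h=2f-1$, give the following statement.

(∗) *If $g$ is short, $\bar g\ge g$ is convex and $C^1$, and $\bar g(a^0)=g(a^0)$, then there is an $h$ with $|h|\le1$ and $\mathrm E_c(h)\le\bar g(c)$ for all $c$, with equality at $a^0$.*

*Step 1.* Fix $a^0$ and $(w,v)\ne0$, and let $h_0=\operatorname{sign}(w+v\cdot S_{a^0})$. We show that the Hessian of $c\to\mathrm E_c(h_0)$ vanishes at $a^0$. This is trivial if $h_0$ is a.s. constant. Otherwise put $g_0=\mathrm E_{a^0}(h_0)$ and $q=\mathrm E_{a^0}(h_0S_{a^0})$. Then $|g_0|<1$. Also $q\ne0$, since $v\cdot q=N_{a^0}(w,v)-wg_0>0$.

Let $0<\theta<1$ and $y(c)=\theta q\cdot(c-a^0)$. The segment from $(g_0,0)$ to $(g_0,\theta q)$ lies in the open unit ball of $N_c^*$ for all $c$ in a small closed ball around $a^0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in this ball and equal to one near $a^0$. Let $k$ be a bounded smooth function on $\mathbb R$ with $0\le k'\le1$ which is the identity near zero. For small $\sigma>0$ the function

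$$g=g_0+\sigma\chi\,k(y/\sigma)$$

is short. It equals $g_0+y$ near $a^0$, and it is everywhere at most $g_0+\max\{y,0\}$.

Let $q\cdot e>0$, and let $R$ be the ray from $a^0$ in direction $e$. On the half-space $y\le0$, the distance to $R$ is at least a positive multiple of $|c-a^0|$. Hence

$$\bar g=g_0+y+C\operatorname{dist}(\cdot,R)^2$$

majorizes $g$ for large $C$. By (∗) there is an $h_\theta$ with $\mathrm E_{a^0}(h_\theta)=g_0$, with $\mathrm E_{a^0}(h_\theta S_{a^0})=\theta q$, and with $\mathrm E_c(h_\theta)\le g_0+y(c)$ on $R\cap A$.

A weak* limit point $h$ as $\theta\to1$ satisfies $\mathrm E_{a^0}(h\,(w+v\cdot S_{a^0}))=N_{a^0}(w,v)$. Since hyperplanes are null sets, $h=h_0$ a.s. So $\mathrm E_c(h_0)$ lies below its tangent on $R\cap A$. The Hessian is therefore nonpositive in every direction $e$ with $q\cdot e>0$, and hence in every direction. The same holds for $-h_0$, so it vanishes.

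*Step 2.* For $(y_0,y)\in\mathbb R\times\mathbb R^n$ different from zero, the function $y_0p_c+(y-y_0c)\cdot\nabla p_c$ is nonzero almost everywhere. Its derivative w.r.t. $c$ in direction $e$ is $\nabla^2p_c(y-y_0c,e)$. The derivative of its $L^1$-norm is the integral of this expression against the sign of the function, which vanishes by Step 1. Thus the norm

$$N(y_0,y)=N_c(y_0,y-y_0c)$$

does not depend on $c$. Consequently, an affine function $g(c)=\lambda_0+\lambda\cdot c$ is short if $(\lambda_0,\lambda)$ has dual norm less than one w.r.t. $N$.

Fix $a,b\in A$ and $t>0$. Apply (∗) to these functions, with $\bar g=g$ and $a^0=a$. We obtain

$$\|tp_a-p_b\|\ge\sup_g\big(tg(a)-g(b)\big)=N\big(t(1,a)-(1,b)\big).$$

The right hand side is the length of the path defined by $t(\tau)(1,\gamma(\tau))=(1-\tau)t(1,a)+\tau(1,b)$. So the functions on this path lie between $tp_a$ and $p_b$ almost everywhere. For $c=(1-\sigma)a+\sigma b$ with $0<\sigma<1$, this says that $p_c$ lies between

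$$(1-\sigma+\sigma t)\,p_a\quad\text{and}\quad\big((1-\sigma)/t+\sigma\big)\,p_b .$$

For almost every $x$ this holds for all rational $t>0$. Letting $t\to p_b(x)/p_a(x)$ gives $p_c=(1-\sigma)p_a+\sigma p_b$. □

## 7. Conclusions

The multivariate convex order used by Budde & Gaffke (1999) has an exact global meaning. For a nondegenerate field, it describes the closure of the set of all information systems with that field. This closure contains the uninformative system, so a ranking by scores carries over to the original problem only under a structural condition on the better system.

For two available actions and one task, under the assumptions of Corollary 4.3, that condition is MLR. For several tasks it is far more rigid. Among regular separating systems it leaves exactly the solutions of (5.1), and it excludes such ordinary models as independent logistic errors. If all smooth convex disutility functions are admitted, then under the assumptions of Theorem 6.1(b) only the affine systems remain, for which the first order approach is itself valid.

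Two cases are not settled here. Systems without the rank condition, such as those with finitely many signals, are covered by Theorem 4.2 but are not classified for $n\ge2$. Further, Theorem 6.1(b) admits disutility functions which are not monotone. For increasing convex $V$ more systems are reliable, as the one-task conditions of Rogerson (1985) show, and we have not determined that class.
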